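\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ \ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Return the Favor: All Local Minima of Cooled Reciprocal EM Are Near-Optimal in Bounded Gaussian Federations of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to personalize federated learning is to keep one model per client and let expectation-maximization (EM) decide who trains and uses each model. The existing guarantee for this scheme is convergence to a stationary point, and we show that even a local minimum can be far worse than training alone. We prove that the obstacle disappears if the collaboration weights are made doubly stochastic, their temperature is lowered, and the prediction is corrected for the temperature. The setting is a large number $K$ of clients whose local estimates have standard Gaussian errors in a fixed dimension $d$. Their true parameters have norm at most $\log K$ and are otherwise arbitrary. At an inverse polylogarithmic temperature, with high probability, \emph{every} local minimum has a total squared error within $(\log K)^{O(d^2)}$ of that of an oracle that knows the list of true parameters. The resulting per-client rate $\widetilde O(1/K)$ is optimal up to logarithmic factors. Every local minimum is also nearly global, and recovers the underlying Gaussian mixture at the same rate in squared Hellinger distance. No cluster structure or separation is assumed. With all-to-all communication and exact E-steps, a randomly perturbed iteration attains these bounds, on average over polynomially many rounds, from any initialization.
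\end{abstract}

\section{Introduction}

In federated learning (FL), many data holders train models together without pooling their records \citep{mcmahan}. When their distributions differ, each of them needs a model of its own. It must then work out whose data can help it, using only the small sample that made it seek help in the first place.

\citet{sui} proposed an appealing answer, FedeRiCo. Each of $K$ clients hosts one model. A client weights all models by their fit to its data, sends them gradients in proportion to these weights, and predicts with the weighted ensemble. This is EM with as many components as clients, so the number of clusters never has to be chosen. The stated aim is that every client should borrow from the others exactly as much as is best for it. The accompanying theorem says that the iterates approach a stationary point.

There is a real gap between the aim and the theorem. Consider two large groups of clients and a single distant outlier. Suppose that $K-1$ models serve the outlier and the last one lies midway between the groups. Both groups prefer that model, so neither sends appreciable gradients to the others. We show that this configuration gives a local minimum at which both groups do much worse than they would alone (Proposition~\ref{prop:bad}). Such traps are typical of mixture likelihoods \citep{jin,chen}. Accordingly, the sharp statistical guarantees for these likelihoods concern global or nearly global maximizers \citep{jiang,saha}.

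We ask whether a scheme with one model per client can be made to work at \emph{every} local minimum. For Gaussian clients in fixed dimension it can, after two changes. The first is \emph{reciprocity}: the model hosted by a client receives, in total, as much weight as that client hands out. The second is \emph{cooling}: the weights are computed at a temperature below the noise variance, and the prediction is rescaled to compensate.

\para{Our contributions}
All results concern Gaussian local estimates, fixed $d$ and large $K$. For this summary, let the true parameters have norm at most $\log K$ and let the temperature be $(\log K)^{-(2d+9)}$.
\begin{itemize}
\item With high probability, every second-order stationary point of the empirical objective has per-client regret $\widetilde O(1/K)$ against an oracle that knows the true population. Its per-client objective gap and its squared Hellinger error obey the same bound (Theorem~\ref{thm:main}). Up to logarithms, these are the rates known for the global nonparametric maximum likelihood estimator (NPMLE).
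\item Perturbed EM with exact all-to-all E-steps achieves the same bounds in expectation at a random round, after polynomially many rounds from any starting point (Theorem~\ref{thm:alg}).
\item A group of $m$ identical clients at distance $8\sqrt{\log K}$ or more from all other clients has average error $\widetilde O(1/m)$ at every local minimum (Corollary~\ref{cor:friends}). Without reciprocity, this fails at every temperature up to the noise variance (Proposition~\ref{prop:bad}).
\end{itemize}
To our knowledge, this is the first near-parametric guarantee that covers all local minima of a nonconvex mixture objective, in any fixed dimension and without separation. The logarithmic factors are large, so the results describe very large federations of small models.

\para{Paper outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} gives the method and the two theorems, Section~\ref{sec:cons} draws consequences, and Section~\ref{sec:conc} lists what remains open. Apart from one short argument, the proofs are in the appendix.

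\section{Related work}\label{sec:related}

\para{Mixture models for personalized FL}
FedEM \citep{marfoq} and FedeRiCo \citep{sui} have stationarity guarantees. The clustering method of \citet{ghosh} has statistical guarantees under separation and a good initialization.

\para{Landscape of EM}
\citet{jin} showed that the likelihood of three or more Gaussians can have arbitrarily bad local maxima. \citet{chen} described the structure of such maxima for separated mixtures. Over-parameterized gradient EM converges globally for a single Gaussian \citep{xu}. For well-separated mixtures it does so when initialized at random data points \citep{zhou}, with complexity polynomial in the dimension, a feature our result lacks. Our result holds for inseparable mixtures with any number of components, and does not depend on the initialization.

\para{Balanced assignments}
The iteration we study is the Sinkhorn EM of \citet{mena20}, with one component per client and a deliberately small variance. Its objective is an entropic transport cost, which \citet{rigollet} related to the likelihood. \citet{mena26} showed that this objective avoids certain spurious configurations of the likelihood. \citet{gonzalez} analyzed the sample iteration for two components.

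\para{Empirical Bayes}
Our benchmark is the compound decision oracle of \citet{robbins}. The NPMLE matches it at a near-parametric rate \citep{jiang,saha}. Computing the NPMLE is a convex problem over measures, and gradient methods that move and reweight mass converge to it from initial measures of full support \citep{yan,wang}. Thus the rate in Theorem~\ref{thm:main} is not new. What is new is that local optimality among $K$ equally loaded models is enough to attain it.

\para{Borrowed ideas}
The observation that a soft cluster splits when its variance exceeds the temperature is due to \citet{rose}. Fisher divergence is used as a measure of stationarity in sampling by \citet{bala}, and noise is used to escape saddle points by \citet{ge}. Our covering and likelihood-ratio arguments are standard in the analysis of the NPMLE. The new ingredients are Lemmas~\ref{lem:trace}--\ref{lem:coercive}.

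\section{Federated Learning with Reciprocal Collaborators}\label{sec:method}

\subsection{Problem Formulation}

Client $i\in[K]$ has an unknown deterministic parameter $\theta_i\in\RR^d$ and a local estimate
\[
y_i=\theta_i+\xi_i,\qquad \xi_1,\dots,\xi_K\ \text{independent }N(0,I_d).
\]
Its loss for a model $\phi$ is $\frac12\|y_i-\phi\|^2$. After a linear change of coordinates, this is exactly linear regression with a common full-rank design and Gaussian noise of known variance, where $y_i$ is the local least-squares fit. Clients with different designs can add Gaussian noise to equalize their covariances. Our results then apply to the equalized estimates.

Write $\gamma_s$ for the density of $N(0,sI_d)$ and $B_r$ for the closed ball of radius $r$ about the origin. Set
\[
p(y)=\frac1K\sum_{j}\gamma_1(y-\theta_j),\qquad
\delta^*(y)=\frac{\sum_j\theta_j\gamma_1(y-\theta_j)}{\sum_j\gamma_1(y-\theta_j)}=y+\nabla\log p(y).
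\]
The \emph{oracle} $\delta^*$ is the likelihood-weighted ensemble of the $K$ true models. It minimizes $\sum_i\E\|\delta(y_i)-\theta_i\|^2$ over all maps $\delta$. These include local training, every fixed global model, and every fixed interpolation of the two.

\begin{assumption}\label{asm}
The parameters satisfy $\|\theta_i\|\le R$ for some $R\ge\log K$. The temperature satisfies $0<\tau\le R^{-(2d+9)}$. The number of clients is at least a constant $K_0(d)$.
\end{assumption}

\subsection{Reciprocal EM with all-to-all communication}

For models $\Phi=(\phi_1,\dots,\phi_K)$, define
\begin{equation}\label{eq:F}
F(\Phi)=\min_{W}\ \sum_{i,j}W_{ij}\Big(\tfrac12\|y_i-\phi_j\|^2+\tau\log W_{ij}\Big),
\end{equation}
where $W$ ranges over nonnegative matrices whose rows and columns all sum to one. Alternating minimization gives two steps.
\begin{itemize}
\item \textbf{E-step.} Compute the minimizer $W=W(\Phi)$. For some positive probability vector $\pi$, it has the form
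\begin{equation}\label{eq:W}
W_{ij}=\frac{\pi_j\gamma_\tau(y_i-\phi_j)}{\sum_l\pi_l\gamma_\tau(y_i-\phi_l)}.
\end{equation}
It is the limit of a serverless procedure in which each client normalizes its row and each host divides $\pi_j$ by the total weight its model receives \citep{sinkhorn}.
\item \textbf{M-step.} Replace $\phi_j$ by $\bar y_j=\sum_iW_{ij}y_i$. This is a unit step along the weighted gradients sent to model $j$.
\end{itemize}
Client $i$ predicts with
\begin{equation}\label{eq:pred}
\hat\theta_i=y_i+\frac1\tau\Big(\sum_jW_{ij}\phi_j-y_i\Big).
\end{equation}
This is Tweedie's formula for the fitted density $\sum_j\pi_j\gamma_\tau(\cdot-\phi_j)$. At $\tau=1$ it would be the plain ensemble.

\para{Remark 1}
Dropping the column constraints in \eqref{eq:F} gives
\[
F_0(\Phi)=-\tau\sum_i\log\sum_je^{-\|y_i-\phi_j\|^2/(2\tau)}.
\]
FedeRiCo with moving-average losses uses the softmax of the current losses at any fixed point. Its all-to-all fixed points are therefore the stationary points of $F_0$ at $\tau=1$.

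\para{Remark 2}
First-order stationarity cannot be enough, even for $F$. Setting every model equal to the average of all $y_i$ always gives a stationary point.

\para{Theoretical guarantee}
Let $\bar q_\Phi=\frac1K\sum_j\gamma_\tau(\cdot-\phi_j)$ and $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We measure four errors, each on the scale of the whole federation:
\begin{align*}
\Err_1&=\sum_i\|\hat\theta_i-\theta_i\|^2-\sum_i\|\delta^*(y_i)-\theta_i\|^2,
&\Err_2&=\sum_i\|\hat\theta_i-\delta^*(y_i)\|^2,\\
\Err_3&=\big(F(\Phi)-\min F\big)/\tau,
&\Err_4&=K\,\Hel^2(p,\bar q_\Phi).
\end{align*}
Let $\Err(\Phi)\ge0$ be their maximum. Write $\Delta F$ for the trace of the Hessian of $F$ on $\RR^{dK}$.

\begin{theorem}[Landscape]\label{thm:main}
Let Assumption~\ref{asm} hold and put $A=\tau^{-(d+8)}$. With probability at least $1-K^{-2}$, all $y_i$ lie in $B_{2R}$ and, simultaneously for all $\Phi\in B_{3R}^K$,
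\begin{equation}\label{eq:main}
\Err(\Phi)\le A+\tau^{-3}\sqrt K\,\|\nabla F(\Phi)\|-\frac5\tau\,\Delta F(\Phi).
\end{equation}
On this event, every $\Phi\in\RR^{dK}$ with $\nabla F(\Phi)=0$ and $\Delta F(\Phi)\ge0$ satisfies $\Err(\Phi)\le A$. This includes every local minimum of $F$.
\end{theorem}

For $R=\log K$ and the largest permitted $\tau$, we have $A=(\log K)^{(2d+9)(d+8)}$. Inequality \eqref{eq:main} also says that a bad stationary point has negative curvature \emph{on average over directions}. A random perturbation therefore makes progress there.

The proof is in Appendix~\ref{app:main} and rests on two facts. Reciprocity forces most weights to be small, so moving one model resembles splitting off a small piece of the mixture. A local minimum is then almost stable under a diffusion of the models. Cooling ensures that one particular diffusion, Langevin dynamics towards a smoothed version of the true population, improves the likelihood at a rate of at least half the regret, up to $1/K$. This holds whatever the current mixture is, so the regret must be small.

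\subsection{A protocol for arbitrary initialization}

Start from any $\Phi_0$. In round $t\ge0$, apply an exact E-step and an M-step to $\Phi_t$ to obtain $\Psi_t$. Then set $\Phi_{t+1}=\Psi_t+\sigma S_t$, where the entries of $S_t$ are fresh independent uniform signs.

\begin{theorem}[Convergence]\label{thm:alg}
Let Assumption~\ref{asm} hold with $\tau\ge1/K$, and take $\sigma=K^{-8}$ and $T\ge K^{21}$. On the event of Theorem~\ref{thm:main}, for every $\Phi_0$,
\[
\frac1T\sum_{t=1}^T\E\,\Err(\Psi_t)\le A+1,
\]
where the expectation is over the signs.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. We have not tried to reduce the exponents.

\section{Consequences}\label{sec:cons}

\subsection{Performance comparison}

Local training has expected total loss $Kd$. By Theorem~\ref{thm:main}, every local minimum has total loss within $A$ of the oracle's. No procedure can replace $A$ by a number below one.

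To see this, let all clients share the parameter $e_1/\sqrt K$, or let all share $-e_1/\sqrt K$. The oracle has zero loss in both cases. If a procedure has total loss below one, then the first coordinate of the average of its outputs has the correct sign. Any test between the two cases errs, in one of them, with probability at least $\Pr(N(0,1)>1)>0.15$.

\subsection{Client collaboration}

Since $\Err_2$ bounds a sum of nonnegative terms, it also controls every subgroup.

\begin{corollary}\label{cor:friends}
Let Assumption~\ref{asm} hold. Suppose a set $S$ of $m$ clients shares a parameter $\theta$, and $\|\theta_j-\theta\|\ge8\sqrt{\log K}$ for all $j\notin S$. With probability at least $1-2K^{-2}$, every local minimum of $F$ satisfies
\[
\frac1m\sum_{i\in S}\|\hat\theta_i-\theta\|^2\le\frac{3A}{m}.
\]
\end{corollary}

If the members of $S$ knew each other and averaged their estimates, their risk would be $d/m$. The clients outside $S$ need not form clusters.

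\subsection{Effect of reciprocity}

Cooling alone does not remove the traps.

\begin{proposition}\label{prop:bad}
Let $K\ge K_0(d)$. There are parameters with $\|\theta_i\|\le\log K$ for which the following holds with probability at least $1-K^{-2}$. For every $\tau\in(0,1]$, the objective $F_0$ has a local minimum at which both the plain ensemble and the rule \eqref{eq:pred}, computed with the softmax weights, have total loss at least $10^{-4}(K-1)\log^2K$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:cons}.

\section{Conclusion and Future Work}\label{sec:conc}

For bounded Gaussian federations of fixed dimension, reciprocity and cooling turn EM with one model per client into a method whose local minima are all statistically near-optimal.

Three limitations remain. The temperature is far below the noise variance, and we prove nothing about $F$ at $\tau=1$. The bounds deteriorate quickly with $d$ and rely on Gaussian local estimates, so they do not cover neural networks. Finally, the protocol uses all-to-all communication, and we do not know whether the guarantee survives the neighbor sampling and cached losses of \citet{sui}.

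\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et~al.(2022)]{bala} K.~Balasubramanian, S.~Chewi, M.~Erdogdu, A.~Salim, M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem[Chen et~al.(2024)]{chen} Y.~Chen, D.~Song, X.~Xi, Y.~Zhang. Local minima structures in Gaussian mixture models. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem[Ge et~al.(2015)]{ge} R.~Ge, F.~Huang, C.~Jin, Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem[Ghosh et~al.(2020)]{ghosh} A.~Ghosh, J.~Chung, D.~Yin, K.~Ramchandran. An efficient framework for clustered federated learning. \emph{NeurIPS}, 2020.
\bibitem[Gonzalez and Mena(2026)]{gonzalez} T.~Gonzalez, G.~Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
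\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem[Jiang and Zhang(2009)]{jiang} W.~Jiang, C.-H.~Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 2009.
\bibitem[Jin et~al.(2016)]{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~Wainwright, M.~Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem[Kellogg(1928)]{kellogg} O.~Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 1928.
\bibitem[Marfoq et~al.(2021)]{marfoq} O.~Marfoq, G.~Neglia, A.~Bellet, L.~Kameni, R.~Vidal. Federated multi-task learning under a mixture of distributions. \emph{NeurIPS}, 2021.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
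\bibitem[Mena(2026)]{mena26} G.~Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240.
\bibitem[Mena et~al.(2020)]{mena20} G.~Mena, A.~Nejatbakhsh, E.~Varol, J.~Niles-Weed. Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548.
\bibitem[Rigollet and Weed(2018)]{rigollet} P.~Rigollet, J.~Weed. Entropic optimal transport is maximum-likelihood deconvolution. \emph{C. R. Math.}, 2018.
\bibitem[Robbins(1951)]{robbins} H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium}, 1951.
\bibitem[Rose et~al.(1990)]{rose} K.~Rose, E.~Gurewitz, G.~Fox. Statistical mechanics and phase transitions in clustering. \emph{Phys. Rev. Lett.}, 1990.
\bibitem[Saha and Guntuboyina(2020)]{saha} S.~Saha, A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 2020.
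\bibitem[Sinkhorn(1964)]{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 1964.
\bibitem[Sui et~al.(2022)]{sui} A.~Sui, J.~Wen, Y.~Lau, B.~L.~Ross, J.~C.~Cresswell. Find your friends: personalized federated learning with the right collaborators. arXiv:2210.06597.
\bibitem[Wang et~al.(2026)]{wang} X.~Wang, Z.~Jiang, Z.~Li, M.~Liu, Y.~Wang, J.~Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428.
\bibitem[Xu et~al.(2024)]{xu} W.~Xu, M.~Fazel, S.~Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS}, 2024.
\bibitem[Yan et~al.(2024)]{yan} Y.~Yan, K.~Wang, P.~Rigollet. Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow. \emph{Ann. Statist.}, 2024.
\bibitem[Zhou et~al.(2025)]{zhou} M.~Zhou, W.~Xu, M.~Fazel, S.~Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
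\end{thebibliography}

\appendix
\section*{Appendix}

Constants $C,c>0$ depend only on $d$ and may change from line to line. Since $K\ge K_0(d)$, a constant can be absorbed into any fixed positive power of $R$ or $1/\tau$.

\section{Derivations}\label{app:der}

\para{Smoothness}
By Lagrange duality, $W_{ij}=\exp(\ip{y_i}{\phi_j}/\tau+a_i+c_j)$, where $(a,c)$ minimizes
\[
\sum_{i,j}\exp(\ip{y_i}{\phi_j}/\tau+a_i+c_j)-\sum_ia_i-\sum_jc_j .
\]
This gives \eqref{eq:W}. The Hessian in $(a,c)$ is positive definite modulo the invariant direction $(\mathbf 1,-\mathbf 1)$. So $W$ and $F$ are smooth by the implicit function theorem. The envelope theorem gives
\begin{equation}\label{eq:grad}
\nabla_jF=\phi_j-\bar y_j.
\end{equation}

\para{Higher derivatives}
Equip $K\times K$ arrays with the inner product $\ip{G}{G'}_W=\sum_{i,j}W_{ij}G_{ij}G'_{ij}$. Let $P$ be the orthogonal projection onto the \emph{additive} arrays, those of the form $a_i+c_j$. For a direction $V=(v_1,\dots,v_K)$, put $G_{ij}=\ip{y_i}{v_j}$ and $r=G-PG$.

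Along $V$, the derivative of $\tau\log W_{ij}$ is $G$ plus an additive array. It is orthogonal to all additive arrays, because the row and column sums of $W$ stay fixed. Hence $\dot W_{ij}=W_{ij}r_{ij}/\tau$. Differentiating \eqref{eq:grad}, and using that $\dot r$ is additive and so orthogonal to $r$, we get
\begin{equation}\label{eq:hess}
\partial_V^2F=\|V\|^2-\frac1\tau\|r\|_W^2,\qquad
\partial_V^3F=-\frac1{\tau^2}\sum_{i,j}W_{ij}r_{ij}^3 .
\end{equation}

\section{Landscape Proof}\label{app:main}

Let $\M$ be the set of probability measures on $B_{3R}$. For a probability measure $\mu$, let $q_\mu=\mu*\gamma_\tau$. Write $\E_\mu[\,\cdot\,|y]$ for expectation under the posterior $\gamma_\tau(y-\phi)\mu(d\phi)/q_\mu(y)$, and $\E_p$ for expectation over $Y\sim p$. Define
\[
\delta_\mu(y)=y+\nabla\log q_\mu(y)=y+\frac{\E_\mu[\phi|y]-y}{\tau},\qquad
g_\mu=\nabla\log\frac p{q_\mu}=\delta^*-\delta_\mu,
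\]
and let $I(\mu)=\E_p\|g_\mu\|^2$ be the Fisher divergence.

The density $\mu^*=\frac1K\sum_i\gamma_{1-\tau}(\cdot-\theta_i)$ satisfies $q_{\mu^*}=p$. Put $b=\nabla\log\mu^*$, so that $\|b(\phi)\|\le2(R+\|\phi\|)$. We use two test statistics:
\begin{align*}
H(\phi,y)&=\frac{\|y-\phi\|^2-\tau d}{\tau^2}+\frac{\ip{b(\phi)}{y-\phi}}{\tau},
&h_\mu(y)&=\E_\mu[H(\phi,y)|y],\\
X_\mu(\phi,y)&=\log\frac{p(y)}{q_\mu(y)D_\mu(\phi)},
&k_\mu(y)&=\E_\mu[X_\mu(\phi,y)|y],
\end{align*}
where $D_\mu(\phi)=\E_p[\gamma_\tau(Y-\phi)/q_\mu(Y)]$. Note that $\int D_\mu\,d\mu=1$.

We record two crude bounds. For $\mu\in\M$ and $\phi\in B_{3R}$,
\[
\big|\log\big(\gamma_\tau(y-\phi)/q_\mu(y)\big)\big|\le(6R\|y\|+5R^2)/\tau,
\]
and therefore $|\log D_\mu(\phi)|\le CR^2/\tau^2$. Together with the definitions, this gives
\begin{equation}\label{eq:env}
\|\delta_\mu(y)\|^2+\|g_\mu(y)\|^2+|H(\phi,y)|+|X_\mu(\phi,y)|+|\log q_\mu(y)|\le C\,\frac{(R+\|y\|)^2}{\tau^2}.
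\end{equation}
The right side is at most $\tau^{-3}$ on $B_{2R}$. Since $R\ge\log K$, we also have
\begin{equation}\label{eq:tail}
\E_p\big[(R+\|Y\|)^2;\,Y\notin B_{2R}\big]\le9\,\E\big[\|\xi_1\|^2;\,\|\xi_1\|>R\big]\le K^{-4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:trace}--\ref{lem:conc} below and work on the event of Lemma~\ref{lem:conc}, which defines $A_0$. Fix $\Phi\in B_{3R}^K$. Let $\mu\in\M$ put mass $\pi_j$ on $\phi_j$, with $\pi$ from \eqref{eq:W}, and write $I=I(\mu)$. The posterior at $y_i$ is given by row $i$ of $W$, and $\hat\theta_i=\delta_\mu(y_i)$.

\para{(1) Fisher divergence.}
By \eqref{eq:grad},
\[
\sum_ih_\mu(y_i)=\frac1{\tau^2}\Big(\sum_{i,j}W_{ij}\|y_i-\phi_j\|^2-\tau Kd\Big)-\frac1\tau\sum_j\ip{b(\phi_j)}{\nabla_jF}.
\]
We have $\|b(\phi_j)\|\le8R$ and $\|\nabla F\|\le5R\sqrt K$. So Lemma~\ref{lem:trace} gives
\[
\sum_ih_\mu(y_i)\le-\frac{\Delta F}{\tau}+\frac{13R\sqrt K}{\tau^2}\|\nabla F\|+\tau^{-d-3}.
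\]
By Lemmas~\ref{lem:coercive} and~\ref{lem:conc}, the left side is at least $KI/4-1-A_0$. Therefore
\begin{equation}\label{eq:fisher}
KI\le-\frac{4\Delta F}\tau+\frac{52R\sqrt K}{\tau^2}\|\nabla F\|+CA_0 .
\end{equation}

\para{(2) Prediction.}
The identity $\sum_i\gamma_1(y-\theta_i)(\delta^*(y)-\theta_i)=0$ shows that, for any fixed measure $\mu'\in\M$,
\[
\sum_i\E\big[\|\delta_{\mu'}(y_i)-\theta_i\|^2-\|\delta^*(y_i)-\theta_i\|^2\big]=\sum_i\E\|g_{\mu'}(y_i)\|^2=KI(\mu').
\]
Lemma~\ref{lem:conc} is uniform over $\M$. It therefore gives $\Err_1,\Err_2\le\frac54KI+A_0$.

\para{(3) Objective and density.}
Put $c_0=-K\log K-\frac{Kd}2\log(2\pi\tau)-\sum_i\log p(y_i)$. Substitute \eqref{eq:W} into \eqref{eq:F} and use both marginal constraints:
\begin{align*}
\frac{F(\Phi)}\tau&=\sum_j\log\pi_j-\sum_i\log q_\mu(y_i)-\frac{Kd}2\log(2\pi\tau)\\
&=c_0+\sum_j\log\big(K\pi_jD_\mu(\phi_j)\big)+\sum_ik_\mu(y_i).
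\end{align*}
The middle sum is at most zero by Jensen's inequality, since $\sum_j\pi_jD_\mu(\phi_j)=1$. Lemmas~\ref{lem:lsi} and~\ref{lem:conc} then give $F(\Phi)/\tau\le c_0+KI+A_0$.

In the other direction, for every $\Phi'\in B_{3R}^K$, \eqref{eq:lr} gives
\[
\frac{F(\Phi')}\tau\ge\frac{F_0(\Phi')}\tau=c_0-\sum_i\log\frac{\bar q_{\Phi'}(y_i)}{p(y_i)}\ge c_0+K\,\Hel^2(p,\bar q_{\Phi'})-A_0 .
\]
Projecting the models onto $B_{2R}$ cannot increase $F$, so $F$ has a global minimizer in $B_{2R}^K$. Take $\Phi'$ to be this minimizer, and then take $\Phi'=\Phi$. This gives $\Err_3,\Err_4\le KI+2A_0$.

Thus $\Err\le\frac54KI+2A_0$. Now \eqref{eq:fisher} implies \eqref{eq:main}, because $65R\le1/\tau$ and $CA_0\le A$. Finally, \eqref{eq:grad} shows that every stationary point lies in $B_{2R}^K$, which proves the last assertion.
\end{proof}

\subsection{What reciprocity gives}

\begin{lemma}\label{lem:trace}
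If all $y_i\in B_{2R}$ and $\Phi\in B_{3R}^K$, then
\[
\sum_{i,j}W_{ij}\|y_i-\phi_j\|^2-\tau Kd\le-\tau\Delta F+\|\nabla F\|^2+CR^2(R^2/\tau)^d.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:hess} to coordinate $a$ of model $j$. Subtracting an additive array from $G$ does not change $r$, so we may use
\[
G^{ja}_{il}=\mathbf 1\{l=j\}\,(y_i-\bar y_j)_a .
\]
We have $\sum_{j,a}\|G^{ja}\|_W^2=\sum_{i,j}W_{ij}\|y_i-\phi_j\|^2-\|\nabla F\|^2$. Summing \eqref{eq:hess} over $j$ and $a$ gives
\[
\sum_{i,j}W_{ij}\|y_i-\phi_j\|^2-\tau Kd=-\tau\Delta F+\|\nabla F\|^2+\Lambda,\qquad\Lambda=\sum_{j,a}\|PG^{ja}\|_W^2 .
\]

We first show that $\Lambda\le64R^2\|W\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For $u\in\RR^K$, let $(Qu)_{il}=u_i-(W^\top u)_l$. The additive arrays are the orthogonal sum of the range of $Q$ and the arrays that depend only on the column. Each $G^{ja}$ is orthogonal to the latter. Moreover,
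\[
\ip{Qu}{Qu'}_W=u^\top(I_K-WW^\top)u'.
\]
Let $(u_s)$ be an orthonormal eigenbasis of $WW^\top$, with eigenvalues $\lambda_s\in[0,1]$. The arrays $E_s=Qu_s/\sqrt{1-\lambda_s}$ with $\lambda_s<1$ form an orthonormal basis of the range of $Q$. Hence $\Lambda=\sum_s\sum_{j,a}\ip{G^{ja}}{E_s}_W^2$.

At most $2\|W\|_F^2$ eigenvalues exceed $1/2$. For each such $s$, Cauchy--Schwarz within each column gives
\[
\sum_{j,a}\ip{G^{ja}}{E_s}_W^2\le\sum_j\Big(\sum_iW_{ij}\|y_i-\bar y_j\|^2\Big)\Big(\sum_iW_{ij}(E_s)_{ij}^2\Big)\le16R^2 .
\]
For the other $s$, use $\ip{G^{ja}}{Qu}_W=\sum_iW_{ij}(y_i-\bar y_j)_au_i$. By Bessel's inequality in $\RR^K$, their total contribution is at most
\[
2\sum_{i,j}W_{ij}^2\|y_i-\bar y_j\|^2\le32R^2\|W\|_F^2 .
\]
This proves the claimed bound on $\Lambda$.

To bound $\|W\|_F^2$, partition $B_{2R}$ into at most $C(R^2/\tau)^d$ cells of diameter at most $\tau/(6R)$. If $y_i$ and $y_{i'}$ share a cell, then $|\ip{y_i-y_{i'}}{\phi_l}|/\tau\le1/2$ for all $l$. So \eqref{eq:W} gives $W_{ij}\le eW_{i'j}$. Column $j$ sums to one, and hence $W_{ij}\le e/N$ when the cell of $y_i$ contains $N$ clients. Rows also sum to one, so each cell contributes at most $e$ to $\|W\|_F^2$.
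\end{proof}

\subsection{What cooling gives}

Put $L=\lceil R\rceil$ and $\rho=1/(8dL^2)$. Call a smooth function $f:\RR^d\to\RR$ \emph{slow} if
\[
|\partial^\alpha f(z)|\le\alpha!\,\rho^{|\alpha|}(1+\|z\|^2)\quad\text{for all $z$ and all multi-indices $\alpha$, including $\alpha=0$.}
\]
The next lemma says that if two mixtures have similar scores near $y$, then their posteriors at $y$ nearly agree on slow functions. No regularity of $\mu$ is required.

\begin{lemma}\label{lem:local}
Let $\mu\in\M$ and $y\in B_{2R}$. Let $Z$ and $Z^*$ have the law of $(\phi-y)/\sqrt\tau$ under the posteriors at $y$ of $\mu$ and $\mu^*$, respectively. Put
\[
\varepsilon(y)^2=\tau\int_{B_2}\|g_\mu(y+\sqrt\tau\,t)\|^2dt .
\]
\begin{enumerate}
\item[(a)] $\E\|Z\|+\E\|Z^*\|\le C(1+\varepsilon(y))$.
\item[(b)] If $\varepsilon(y)\le1$ and $f$ is slow, then $|\E f(Z)-\E f(Z^*)|\le CL^d(\varepsilon(y)+4^{-L})$.
\item[(c)] $\E_p[\varepsilon(Y)^2;\,Y\in B_{2R}]\le C\tau I(\mu)$.
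\end{enumerate}
\end{lemma}

\begin{proof}
On $B_{3R}$ we have $\|\nabla\log p\|\le4R$. Thus $p(y)\le e\,p(y+\sqrt\tau t)$ for $t\in B_2$, and (c) follows from Fubini's theorem.

Write $\varepsilon=\varepsilon(y)$. The cumulant generating function of $Z$ is
\[
\psi(t)=\log\E e^{\ip tZ}=\log q_\mu(y+\sqrt\tau t)-\log q_\mu(y)+\|t\|^2/2 .
\]
The same formula with $p$ in place of $q_\mu$ gives the cumulant generating function $\psi^*$ of $Z^*$. Hence $\|\nabla\psi-\nabla\psi^*\|_{L^2(B_2)}=\varepsilon$, and $\|\nabla\psi^*\|\le3$ on $B_2$.

Let $t\in B_1$ and $v=\nabla\psi(t)\ne0$. Every $s$ within distance $1/4$ of $t+v/(2\|v\|)$ lies in $B_2$. For such $s$, convexity of $\psi$ gives
\[
\ip{\nabla\psi(s)}{s-t}\ge\ip v{s-t}\ge\|v\|/4,
\]
so $\|\nabla\psi(s)\|\ge\|v\|/3$. Integrating over these $s$ yields $\|v\|\le C(1+\varepsilon)$. Since $\psi(0)=\psi^*(0)=0$, we obtain
\begin{equation}\label{eq:cgf}
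|\psi|+|\psi^*|\le C(1+\varepsilon)\quad\text{on }B_1 .
\end{equation}
Jensen's inequality gives $\E|Z_a|\le\log(e^{\psi(e_a)}+e^{\psi(-e_a)})$, and likewise for $Z^*$. This proves (a).

Now assume $\varepsilon\le1$. Let $\kappa$ be the mean of $\psi-\psi^*$ on $B_1$, so that $|\kappa|\le C$. Consider the entire function
\[
u(t)=e^{-\kappa}\,\E e^{\ip tZ}-\E e^{\ip t{Z^*}} .
\]
Poincar\'e's inequality on $B_1$ and \eqref{eq:cgf} give $\|u\|_{L^2(B_1)}\le C\varepsilon$. By \eqref{eq:cgf}, $|u|\le C$ on the complex unit ball. Cauchy's estimate then bounds the degree-$n$ homogeneous part of $u$ by $C\|t\|^n$. So the degree-$L$ Taylor polynomial $U$ of $u$ satisfies $|u-U|\le C4^{-L}$ on $B_{1/4}$.

We use Markov's inequality on a ball \citep{kellogg}: a real polynomial $U$ of degree at most $L$ satisfies $\sup_{B_r}\|\nabla U\|\le(L^2/r)\sup_{B_r}|U|$. It implies that $|U|$ is at least half of its maximum over $B_{1/4}$ on a subset of $B_{1/4}$ of volume at least $cL^{-2d}$. Therefore
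\[
\sup_{B_{1/4}}|U|\le\eta:=CL^d(\varepsilon+4^{-L}).
\]
Applying the same inequality repeatedly gives
\begin{equation}\label{eq:mom}
\big|e^{-\kappa}\E Z^\alpha-\E(Z^*)^\alpha\big|=|\partial^\alpha U(0)|\le(4L^2)^{|\alpha|}\eta\qquad(|\alpha|\le L).
\end{equation}

Expand a slow $f$ at zero to degree $L$. The coefficient of $z^\alpha$ is at most $\rho^{|\alpha|}$ in absolute value. By \eqref{eq:mom}, the polynomial part contributes at most $\eta\sum_\alpha(2d)^{-|\alpha|}\le2\eta$ to $|e^{-\kappa}\E f(Z)-\E f(Z^*)|$.

The remainder is at most $(1+\|z\|^2)(\rho\|z\|_1)^{L+1}$. Applying \eqref{eq:cgf} at the points $(\pm1,\dots,\pm1)/\sqrt d$ gives $\E e^{\|Z\|_1/\sqrt d}\le C$. Hence $\E\|Z\|_1^n\le C\,n!\,d^{n/2}$ for all $n$, and likewise for $Z^*$. Both expected remainders are therefore at most $C(L+3)!\,(8L^2)^{-L-1}\le C4^{-L}$.

We have shown that $|e^{-\kappa}\E f(Z)-\E f(Z^*)|\le C\eta$. The case $\alpha=0$ of \eqref{eq:mom} gives $|e^{-\kappa}-1|\le\eta$, and $|\E f(Z)|\le C$. This proves (b).
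\end{proof}

\begin{lemma}\label{lem:coercive}
For every $\mu\in\M$,
\[
\E_ph_\mu\ge\tfrac12I(\mu)-\tfrac1K,\qquad\E_p[h_\mu^2;\,Y\in B_{2R}]\le\tau^{-6}\big(I(\mu)+\tfrac1K\big).
\]
\end{lemma}

\begin{proof}
Let $\beta_\mu(y)=\E_\mu[b(\phi)|y]$. Differentiating the Gaussian kernel gives
\[
q_\mu h_\mu=\operatorname{div}\big(q_\mu(\nabla\log q_\mu-\beta_\mu)\big),
\]
and this also holds for $\mu^*$. We have $p\,\beta_{\mu^*}=(\nabla\mu^*)*\gamma_\tau=\nabla p$. Hence $\beta_{\mu^*}=\nabla\log p$ and $h_{\mu^*}=0$.

Now integrate by parts. There are no boundary terms, because $\nabla\log q_\mu-\beta_\mu$ grows at most linearly and $p$ has Gaussian tails. We get
\begin{equation}\label{eq:ibp}
\E_ph_\mu=\E_p\ip{g_\mu}{\beta_\mu-\nabla\log q_\mu}
=\E_p\ip{g_\mu}{g_\mu+\beta_\mu-\beta_{\mu^*}}
\ge\tfrac34I(\mu)-\E_p\|\beta_\mu-\beta_{\mu^*}\|^2 .
\end{equation}

Next we bound the derivatives of $b$. Write $b(\phi)=(m(\phi)-\phi)/(1-\tau)$. Here $m(\phi)=\sum_i\omega_i\theta_i$, with probability weights $\omega_i\propto\gamma_{1-\tau}(\phi-\theta_i)$. With these weights held fixed,
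\[
m(\phi+w)=\frac{\sum_i\omega_i\theta_ie^{\ip w{\theta_i}/(1-\tau)}}{\sum_i\omega_ie^{\ip w{\theta_i}/(1-\tau)}} .
\]
For complex $w$ with $\|w\|\le1/(4R)$, every exponent has modulus at most $1/2$. The denominator is then within $2/3$ of one, and each coordinate of the ratio has modulus at most $5R$. Cauchy's estimates give
\[
|\partial^\alpha b_a(\phi)|\le\alpha!\,(CR^2)^{|\alpha|}\qquad(\phi\in\RR^d,\ |\alpha|\ge1).
\]

Fix $y\in B_{2R}$ and put $f_a(z)=b_a(y+\sqrt\tau z)-b_a(y)$. Assumption~\ref{asm} gives $CR^2\sqrt\tau\le\rho$. Hence
\begin{equation}\label{eq:fa}
|\partial^\alpha f_a|\le\alpha!\,\rho^{|\alpha|}\quad(|\alpha|\ge1),\qquad|f_a(z)|\le\rho\|z\|_1,
\end{equation}
and $f_a$ is slow. Apply Lemma~\ref{lem:local}(b) if $\varepsilon(y)\le1$, and Lemma~\ref{lem:local}(a) otherwise. In both cases,
\[
\|\beta_\mu(y)-\beta_{\mu^*}(y)\|\le CL^d(\varepsilon(y)+4^{-L}).
\]
Outside $B_{2R}$, this norm is at most $9R+\|y\|$. Lemma~\ref{lem:local}(c) and \eqref{eq:tail} now give
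\[
\E_p\|\beta_\mu-\beta_{\mu^*}\|^2\le CL^{2d}\big(\tau I(\mu)+16^{-L}\big)+CK^{-4}\le\tfrac14I(\mu)+\tfrac1K .
\]
The last step uses $\tau\le R^{-(2d+9)}$ and $L\ge\log K$. With \eqref{eq:ibp}, this proves the first claim.

For the second claim, note that
\[
\tau H(y+\sqrt\tau z,y)=\|z\|^2-d-\sqrt\tau\,\ip{b(y)}z-\sqrt\tau\sum_az_af_a(z),
\]
where $\sqrt\tau\|b(y)\|\le1$. By \eqref{eq:fa} and the product rule, $c\rho^2$ times this function of $z$ is slow. Since $h_{\mu^*}=0$, Lemma~\ref{lem:local}(b) gives
\[
|h_\mu(y)|\le C\tau^{-1}L^{d+4}(\varepsilon(y)+4^{-L})\qquad\text{if }\varepsilon(y)\le1 .
\]
If $\varepsilon(y)>1$, then \eqref{eq:env} gives $|h_\mu(y)|\le\tau^{-3}\varepsilon(y)$. So $|h_\mu|\le\tau^{-3}(\varepsilon+4^{-L})$ throughout $B_{2R}$. Square this bound and apply Lemma~\ref{lem:local}(c).
\end{proof}

\begin{lemma}\label{lem:lsi}
For every $\mu\in\M$, we have $\E_pk_\mu\le\tau I(\mu)/2$ and $\E_p[k_\mu^2;\,Y\in B_{2R}]\le\tau^{-6}I(\mu)$.
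\end{lemma}

\begin{proof}
Draw $Y\sim p$, then draw $\phi$ from the posterior of $\mu$ at $Y$, and put $X=X_\mu(\phi,Y)$. The conditional density of $Y$ given $\phi$ is $e^{X_\mu(\phi,y)}\gamma_\tau(y-\phi)$. In particular, $\E e^{-X}=1$.

The Gaussian logarithmic Sobolev inequality \citep{gross} states that a probability measure with density $e^{f}$ relative to $N(\phi,\tau I_d)$ satisfies $\E f\le\frac\tau2\E\|\nabla f\|^2$, with both expectations under that measure. Since $\nabla_yX_\mu=g_\mu$, it gives $\E_pk_\mu=\E X\le\tau I(\mu)/2$.

For every real $x$ we have $x^2\le(2+|x|)(e^{-x}-1+x)$. By Jensen's inequality and \eqref{eq:env},
\[
\E_p[k_\mu^2;\,Y\in B_{2R}]\le\E[X^2;\,Y\in B_{2R}]\le(2+\tau^{-3})\,\E X\le\tau^{-6}I(\mu).\qedhere
\]
\end{proof}

\subsection{Uniform concentration}

\begin{lemma}\label{lem:conc}
Let $A_0=C\tau^{-d-15/2}$ with $C$ large enough. With probability at least $1-K^{-2}$, all $y_i$ lie in $B_{2R}$ and the following hold for every $\mu\in\M$. First,
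\begin{equation}\label{eq:lr}
\sum_i\log\frac{q_\mu(y_i)}{p(y_i)}+K\,\Hel^2(p,q_\mu)\le A_0 .
\end{equation}
Second, for each of the four choices
\[
f_i=h_\mu,\qquad f_i=k_\mu,\qquad f_i=\|g_\mu\|^2,\qquad f_i=\|\delta_\mu-\theta_i\|^2-\|\delta^*-\theta_i\|^2,
\]
we have
\[
\Big|\sum_if_i(y_i)-\sum_i\int f_i(y)\gamma_1(y-\theta_i)\,dy\Big|\le\tfrac14KI(\mu)+A_0 .
\]
\end{lemma}

\begin{proof}
\emph{A finite net.} Associate with $\mu$ the function $\log q_\mu$ and the functions $\E_\mu[w(\phi)|\,\cdot\,]$, where $w(\phi)$ ranges over
\[
\phi_a,\qquad b_a(\phi),\qquad\|\phi\|^2,\qquad\ip{b(\phi)}\phi,\qquad\log D_\mu(\phi),
\]
and $a\in[d]$ indexes coordinates. Let $y\in B_{2R}$ and let $v$ be complex with $\|v\|\le s:=\tau/(6R)$. Then $\E_\mu[e^{\ip v\phi/\tau}|y]$ is within $2/3$ of one. As in the proof of Lemma~\ref{lem:coercive}, each associated function extends holomorphically to the complex ball of radius $s$ about $y$. It is bounded there by $C\tau^{-3}$.

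Cover $B_{2R}$ by $C(R^2/\tau)^d$ balls of radius $s/(2\sqrt d)$ with centers in $B_{2R}$. On each ball, Cauchy's estimates show that the Taylor polynomial of degree $J=\lceil C\log(K/\tau)\rceil$ is accurate to within $\tau^3/(4K)$. Rounding each of its $O(J^d)$ rescaled coefficients to $O(J)$ bits adds at most the same error. Choose one measure from $\M$ for each list of rounded coefficients that occurs. This gives a set $\mathcal N\subset\M$ with
\[
\log|\mathcal N|\le C(R^2/\tau)^dJ^{d+1}\le C\tau^{-d-3/2}.
\]

Every $\mu\in\M$ has a representative $\mu'\in\mathcal N$ whose associated functions are within $\tau^3/K$ of its own on $B_{2R}$. On that ball, each $f_i$ is a $(CR/\tau^2)$-Lipschitz function of the values of the associated functions. Replacing $\mu$ by $\mu'$ therefore changes $\log q_\mu$ and each $f_i$ by at most $1/K$ on $B_{2R}$. Using \eqref{eq:env} and \eqref{eq:tail} outside the ball, we also obtain
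\begin{equation}\label{eq:net}
K|I(\mu)-I(\mu')|\le C\tau^{-2},\qquad K\big|\Hel^2(p,q_\mu)-\Hel^2(p,q_{\mu'})\big|\le C .
\end{equation}
The second bound uses $\Hel^2(p,q)=2-2\int\sqrt{pq}$, together with $\int_{B_{2R}^c}\sqrt{pq}\le K^{-2}$ for every density $q$.

\emph{Concentration on the net.} Put $t=\log(9K^3|\mathcal N|)\le C\tau^{-d-3/2}$. Fix $\mu\in\mathcal N$ and let $\tilde f_i=f_i\mathbf 1_{B_{2R}}$. For each of the four choices,
\[
|\tilde f_i|\le\tau^{-3},\qquad\sum_i\E\tilde f_i(y_i)^2\le\tau^{-6}(KI(\mu)+1).
\]
For the first two choices, this follows from \eqref{eq:env} and Lemmas~\ref{lem:coercive} and~\ref{lem:lsi}. For the other two, it follows from \eqref{eq:env} and $|\tilde f_i|\le(CR/\tau)\|g_\mu\|$. By Bernstein's inequality, except with probability $2e^{-t}$, the sum $\sum_i\tilde f_i(y_i)$ differs from its mean by at most
\[
\sqrt{2\tau^{-6}(KI(\mu)+1)\,t}+2\tau^{-3}t\le\tfrac14KI(\mu)+C\tau^{-6}t .
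\]
By \eqref{eq:env} and \eqref{eq:tail}, truncation changes this mean by at most $\tau^{-2}$.

Independence and the inequality between geometric and arithmetic means give
\[
\E\prod_i\sqrt{q_\mu(y_i)/p(y_i)}\le\Big(\int\sqrt{pq_\mu}\Big)^K\le e^{-K\Hel^2(p,q_\mu)/2}.
\]
So the left side of \eqref{eq:lr} exceeds $2t$ with probability at most $e^{-t}$.

The union of all these failure events over $\mathcal N$ has probability at most $K^{-3}$. By \eqref{eq:tail}, some $y_i$ lies outside $B_{2R}$ with probability at most $K^{-3}$. Off these events, the uniform approximation and \eqref{eq:net} extend both bounds from $\mathcal N$ to $\M$, at an additive cost of $C\tau^{-2}$.
\end{proof}

\section{Convergence Proof}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The assumptions give $R\le K^{1/11}$. Every $\Psi_t$ lies in $B_{2R}^K$, so $\Phi_t\in B_{3R}^K$ for $t\ge1$. On the latter set, $F$ varies by at most $25KR^2/2\le K^2/2$.

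\para{(1) Derivative bounds.}
In \eqref{eq:hess}, $\|r\|_W^2\le\|G\|_W^2\le4R^2\|V\|^2$. Thus $\Delta F\le Kd$, and $\nabla F$ is $(4R^2/\tau)$-Lipschitz. Since $\Psi_t=\Phi_t-\nabla F(\Phi_t)$, we get $\|\nabla F(\Psi_t)\|\le K^2\|\nabla F(\Phi_t)\|$.

The array $(W_{ij}r_{ij})$ has zero row and column sums. Direct an edge from client $i$ to model $j$ if $r_{ij}>0$, and the opposite way if $r_{ij}<0$. The values $W_{ij}|r_{ij}|$ form a circulation, so every such edge lies on a directed cycle of length at most $2K$. The sum of $|r_{ij}|$ over this cycle is the alternating sum of $r$. It equals the alternating sum of $G$, because additive arrays cancel. Hence $\max|r_{ij}|\le2K\max|G_{ij}|$. For a sign matrix $V$, \eqref{eq:hess} now gives
\[
|\partial_V^3F|\le CK^2R^3/\tau^2\le K^5 .
\]

\para{(2) Descent.}
Using the feasible matrix $W(\Phi_t)$ in \eqref{eq:F} gives $F(\Psi_t)\le F(\Phi_t)-\frac12\|\nabla F(\Phi_t)\|^2$. Taylor's theorem at $\Psi_t$ then yields
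\[
\E[F(\Phi_{t+1})\mid\Phi_t]\le F(\Phi_t)-\tfrac12\|\nabla F(\Phi_t)\|^2+\tfrac12\sigma^2\Delta F(\Psi_t)+\tfrac16\sigma^3K^5 .
\]
Summing over $t$, we find
\[
\frac1T\sum_{t=1}^T\E\Big[\sigma^{-2}\|\nabla F(\Phi_t)\|^2-\Delta F(\Psi_t)\Big]\le\frac{K^2}{\sigma^2T}+\sigma K^5\le2K^{-3}.
\]
So the average of $-\E\Delta F(\Psi_t)$ is at most $2K^{-3}$. Since $\Delta F\le Kd$, the average of $\E\|\nabla F(\Phi_t)\|^2$ is at most $\sigma^2(Kd+1)$. The average of $\E\|\nabla F(\Psi_t)\|$ is therefore at most $CK^{-11/2}$.

Average \eqref{eq:main} over the $\Psi_t$ and use $1/\tau\le K$. The result is at most $A+CK^{-2}\le A+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:friends}]
For $j\notin S$, put $\ell_j=\|\theta_j-\theta\|$. With probability at least $1-K^{-2}$, we have $\ip{\xi_i}{\theta_j-\theta}\le\ell_j\sqrt{8\log K}$ for all $i\in S$ and $j\notin S$. On this event,
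\[
\frac{\gamma_1(y_i-\theta_j)}{\gamma_1(y_i-\theta)}\le e^{-\ell_j^2/7},\qquad
\|\delta^*(y_i)-\theta\|\le\sum_{j\notin S}\ell_je^{-\ell_j^2/7}\le\frac1K .
\]
Theorem~\ref{thm:main} now gives $\sum_{i\in S}\|\hat\theta_i-\theta\|^2\le2\,\Err_2+2/K\le3A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Put $R=\log K$ and $\theta_1=Re_1$. Divide the other clients as evenly as possible between $\pm(R/20)e_1$. With probability at least $1-K^{-2}$, we have $\|\xi_i\|\le R/100$ for all $i$. The mean $\bar y$ of $y_2,\dots,y_K$ then has norm at most $R/80$. Consider the compact set
\[
\mathcal U=\big\{\Phi:\ \|\phi_j-y_1\|\le1\text{ for }j<K,\quad\|\phi_K-\bar y\|\le1\big\}.
\]
On $\mathcal U$, client 1 is within distance $R/10$ of each of the first $K-1$ models, and every other client is within $R/10$ of the last model. All other distances between clients and models are at least $0.9R$. Hence $|F_0-\widetilde F|\le\tau K^2e^{-0.4R^2}$ on $\mathcal U$, where
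\[
\widetilde F(\Phi)=-\tau\log\sum_{j<K}e^{-\|y_1-\phi_j\|^2/(2\tau)}+\tfrac12\sum_{i\ge2}\|y_i-\phi_K\|^2 .
\]

Both terms of $\widetilde F$ are minimized at the center of $\mathcal U$. On the boundary, $\widetilde F$ exceeds its central value by at least $\tau(1-e^{-1/2})/K$. For large $K$, this is more than twice the approximation error. So the minimum of $F_0$ over $\mathcal U$ is attained in the interior, and it is a local minimum of $F_0$.

At this point, the ensemble $m_i$ of each client $i\ge2$ is within distance 2 of $\bar y$. Therefore
\[
\|m_i-y_i\|\ge R/20-R/100-R/80-2\ge R/40 .
\]
For every $s\ge1$, the prediction $y_i+s(m_i-y_i)$ is at distance at least $R/40-R/100\ge R/100$ from $\theta_i$. The choices $s=1$ and $s=1/\tau$ prove the claim.
\end{proof}

\end{document}
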